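\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{asmp}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{defn}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\tp}{\mathrm{T}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
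\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Acc}{Acc}

\title{\bf A Sharp Threshold for Stable Polarization along Communities\\ in Nonlinear Opinion Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the first stable disagreement that a cooperative network can sustain is the split between its communities. Opinions follow a saturating rule with positive influence and a small self weight, over a symmetric stochastic block model with weak communities, average degree $\Delta$, and signal-to-noise ratio $\lambda^2\to\infty$. It is shown that clustering any stable disagreement equilibrium either recovers almost all labels or does no better than guessing, and that the latter requires attention of order at least $\sqrt{\Delta}\log\Delta$. Equilibria of the former kind have a sharp threshold at $\lambda^2=\log\Delta+O(1)$, which is located up to an additive $o(1)$ term. Above the threshold, they appear first, at a critical attention given in closed form. Below it, none is stable until the attention is much larger than $\sqrt{\Delta}\log\Delta$, although the communities can be recovered from the graph. At edge density one half, a computer-assisted theorem on friendly bisections then implies that the first stable disagreement is unrelated to the communities.
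\end{abstract}

\section{Introduction}

A lasting division of opinion is often read as evidence of a division in the underlying network. Community detection from opinion dynamics relies on this reading. Xing, Bizyaeva, and Johansson~\cite{xing2024} examine it for a saturating model~\cite{bizyaeva2023} over a stochastic block model (SBM), by clustering the equilibrium born at the first bifurcation. For positive influence and two statistically identical communities, that equilibrium is nearly constant, and clustering fails in their experiments. At higher attention, however, the same network can support stable disagreement. It is then natural to ask how much attention is needed, and whether the two camps are the two communities.

\subsection{Related Work}

For closely related cooperative models, disagreement equilibria cannot exist until the gain reaches the reciprocal of the second largest eigenvalue of the interaction matrix~\cite{fontan2018,couthures2025}. This condition does not decide their stability. The papers~\cite{couthures2026a,couthures2026b} use polarized equilibria for decentralized community detection, and give conditions under which a group keeps its opinion. These conditions need every member to have more neighbors inside the group than outside. For the communities of an SBM, this is the criterion for exact recovery~\cite{mossel2016}.

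Graphon approximations of the model are developed in~\cite{xing2026}. When the ratio of the two link probabilities tends to one, as it does here, the limiting graphon is constant and carries no community structure. Majority-type dynamics with binary states on SBMs are studied in, e.g.,~\cite{shimizu2021,wang2022,dumitriu2026}. Random graphs without communities can also have bisections in which every vertex prefers its own side~\cite{minzer2024}, so stable disagreement need not reflect any planted structure.

\subsection{Contributions}

We classify all stable disagreement equilibria, simultaneously for all attention values. Each one either gives almost exact recovery or has accuracy close to one half (Theorem~\ref{thm_class}). We then find a sharp threshold for the informative equilibria (Theorem~\ref{thm_main}). On one side of it, matching necessary and sufficient conditions determine the critical attention up to a factor $1+o(1)$. This attention exceeds the spectral bound of~\cite{fontan2018,couthures2025} by a diverging factor, and the result holds well below the exact recovery threshold. On the other side, informative equilibria need far more attention. At density one half, and given the result of~\cite{minzer2024}, uninformative ones appear before them (Theorem~\ref{thm_spur}).

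The form of the threshold is familiar from threshold models of collective behavior~\cite{granovetter1978} and from avalanches in the mean-field random-field Ising model~\cite{sethna1993}. There the individual thresholds are given externally. Here they are produced by the graph and depend on the equilibrium, and the main work is to show that no equilibrium can adapt to the graph well enough to evade the criterion.

\subsection{Outline}

Section~\ref{sec_prel} describes the model, and Section~\ref{sec_problem} states the problem. The results are in Section~\ref{sec_main}, and open cases in Section~\ref{sec_concl}. The Appendix contains the proofs.

\medskip
\noindent\textbf{\emph{Notation}.}
Scalar functions act entrywise on vectors, and $\f\g$ is the entrywise product. Write $\av{\f}=\frac1n\sum_i f_i$, and let $\nu\{\cdot\}$ be the fraction of agents with a given property. The same averages within community $k$ are $\av{\f}_k$ and $\nu_k\{\cdot\}$. The all-one vector is $\one$, and $\|\cdot\|$ is the spectral norm. The variable $Z$ is standard normal, with density $\varphi$. With high probability (w.h.p.) means with probability tending to one as $n\to\infty$.

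\section{Preliminaries}\label{sec_prel}

\subsection{Nonlinear Opinion Dynamics}

Consider $n$ agents on a simple undirected graph with adjacency matrix $A$. Without external inputs, the model of~\cite{xing2024,bizyaeva2023} is
\begin{equation}\label{eq_model}
\dot\x=-d\x+u\tanh(\alpha\x+\gamma A\x),
\end{equation}
with damping $d>0$, attention $u>0$, self weight $\alpha\ge0$, and influence weight $\gamma$. Rescaling time replaces $u$ by $u/d$, so we set $d=1$. A \emph{disagreement equilibrium} has both a positive and a negative entry. \emph{Stable} means Lyapunov stable.

\subsection{Stochastic Block Model}

The agents form two communities $\V_1,\V_2$ of size $n/2$. Let $\sigma_i=1$ on $\V_1$ and $\sigma_i=-1$ on $\V_2$. Edges are independent, with probability $\ell_{\rm s}$ within a community and $\ell_{\rm d}<\ell_{\rm s}$ across. Define
\begin{gather*}
\Delta=\frac n2(\ell_{\rm s}+\ell_{\rm d}),\qquad
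v=\frac n2\big[\ell_{\rm s}(1-\ell_{\rm s})+\ell_{\rm d}(1-\ell_{\rm d})\big],\qquad
\theta=\frac{\ell_{\rm s}-\ell_{\rm d}}{\ell_{\rm s}+\ell_{\rm d}},\\
\kappa=\frac{\Delta}{\sqrt v},\qquad \lambda=\theta\kappa,\qquad R_n=2\kappa\varphi(\lambda).
\end{gather*}
Up to $O(1)$ terms, $\Delta$ and $v$ are the mean and variance of a degree. The signal-to-noise ratio is $\lambda^2$.

\begin{asmp}\label{asmp}
The graph satisfies $\Delta=\omega(\log n)$, $\limsup\ell_{\rm s}<1$, $\theta\to0$, and $\lambda\to\infty$. The weights are $\gamma=1/\Delta$ and $\alpha=O(\gamma)$. The limits $R=\lim R_n$ and $\rho=\lim\lambda^2/\log\Delta$ exist in $[0,\infty]$.
\end{asmp}

The condition $\theta\to0$ says that the communities are weak. The condition $\lambda\to\infty$ is necessary and sufficient for almost exact recovery when the graph itself is observed~\cite{mossel2016}. The condition on $\alpha$, which allows $\alpha=0$, gives an agent's own opinion the weight of boundedly many neighbors. The two limits always exist along a subsequence. Note that $R=0$ if $\rho>1$, and $R=\infty$ if $\rho<1$.

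\begin{defn}
The accuracy of $\x$ is $\Acc(\x)=\frac12(1+|\av{\sg\sgn(\x)}|)$, with $\sgn(0)=1$. A disagreement equilibrium is \emph{aligned} if its accuracy is at least $3/4$, and \emph{spurious} otherwise.
\end{defn}

Thus $\Acc(\x)$ is the fraction of labels that the signs of the opinions give correctly, up to exchanging the communities.

\section{Problem Formulation}\label{sec_problem}

The graph is sampled once, and the attention is a free parameter. The system may have many equilibria, and an observer does not control which one is reached. We therefore seek statements about all stable equilibria at once.

\medskip
\noindent\textbf{Problem.} Find the smallest attention at which~\eqref{eq_model} has a stable disagreement equilibrium, and decide whether the equilibria appearing there reveal the communities.

\section{Main Results}\label{sec_main}

We first classify the stable disagreement equilibria, then give the threshold for aligned ones, and finally construct spurious ones.

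\subsection{Two Kinds of Stable Disagreement}

\begin{thm}\label{thm_class}
Under Assumption~\ref{asmp}, there is a constant $c_0>0$ such that w.h.p., for all $u>0$, every stable disagreement equilibrium $\x$ satisfies one of the following:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Acc(\x)=1-o(1)$;
\item $\Acc(\x)=\frac12+o(1)$ and $u>c_0\sqrt\Delta\log\Delta$.
\end{enumerate}
In both cases, an optimal $2$-means clustering of $\x$ agrees with $\sgn(\x)$ on all but $o(n)$ agents. The error terms are uniform in $u$ and $\x$.
\end{thm}

Hence the clustering algorithm of~\cite{xing2024} achieves almost exact recovery from any stable aligned equilibrium, and fails on any stable spurious one.

\subsection{Threshold for Aligned Equilibria}

If $R<1$, then $\rho\ge1$. In this case, let $\tau\in(0,\pi]$ be the solution of $\sin\tau=R\tau$, and define
\begin{equation}\label{eq_ustar}
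u_*=\frac{\pi}{\tau}\cdot\frac{\log(1/\theta)}{\theta\,\big(1+\sqrt{1-1/\rho}\big)}.
\end{equation}

\begin{thm}\label{thm_main}
Let Assumption~\ref{asmp} hold, and fix $\eps\in(0,1)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $R<1$, then w.h.p.
\begin{enumerate}[label=(i.\alph*),itemsep=0pt]
\item there is no stable disagreement equilibrium for any $u\le(1-\eps)u_*$;
\item there is an asymptotically stable aligned equilibrium for every $u\ge(1+\eps)u_*$.
\end{enumerate}
\item If $R>1$, then w.h.p. there is no stable aligned equilibrium for any $u\le\ee^{\lambda^2/7}\sqrt\Delta\log\Delta$.
\end{enumerate}
\end{thm}

\begin{rmk}
We have $u_*=O(\sqrt{\Delta\log\Delta})$. So when $R<1$, stable disagreement exists throughout the range $(1+\eps)u_*\le u\le c_0\sqrt\Delta\log\Delta$, and every instance of it reveals the communities. The boundary $R_n=1$ is
\[
\lambda^2=\log\frac{2\Delta^2}{\pi v}.
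\]
Moving $\lambda^2$ across this value by an arbitrarily small constant raises the attention needed for a stable aligned equilibrium from $\Theta(\sqrt{\Delta\log\Delta})$ to at least $\Delta^{9/14}$.

For comparison, the spectral necessary condition is $u\ge(1-o(1))/\theta$, which is below $u_*$ by a factor of order $\log(1/\theta)$. Exact recovery requires $\lambda^2\ge(2-o(1))\log n$. The present threshold is asymptotically at most half of that, and is of order $\log\log n$ for polylogarithmic degrees.
\end{rmk}

\begin{rmk}
The quantity $R_n$ can be interpreted as a reproduction number. Suppose that every agent holds the opinion of its community. The local majority seen by an agent is approximately normal, with mean $\lambda\sqrt v$ and variance $v$. An agent that switches sides moves the majorities of about $\Delta$ neighbors by two units. It therefore tips about $2\Delta\varphi(\lambda)/\sqrt v=R_n$ of them.
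\end{rmk}

\emph{Proof Sketch:} Stability limits the number of agents whose input is close to zero, because these agents amplify a common shift of opinion. A uniform discrepancy bound shows that an aligned equilibrium cannot avoid having such agents, and a local limit theorem counts them. This gives (i.a) and~(ii). For (i.b), we enclose the community split by an energy barrier and minimize the energy inside it. The complete proof is in Appendix~\ref{app_main}.

\subsection{Existence of Spurious Equilibria}

The last result uses the following statement, for even $n$.
\begin{quote}
(F) W.h.p., the random graph $G(n,1/2)$ has a bisection in which every vertex has at least $0.175\sqrt n$ more neighbors on its own side than on the other.
\end{quote}
Minzer, Sah, and Sawhney~\cite[Theorem~1.3]{minzer2024} derive (F) from an explicit numerical assertion, which they check by computer, partly in floating-point arithmetic. Theorems~\ref{thm_class} and~\ref{thm_main} do not depend on (F).

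\begin{thm}\label{thm_spur}
Let Assumption~\ref{asmp} and {\rm(F)} hold, with $\ell_{\rm s}+\ell_{\rm d}=1$ and $\lambda^2=O(\log n)$. Then w.h.p. there is an exponentially stable spurious equilibrium for every $u\ge2\sqrt n\log n$.
\end{thm}

At this density, the bound in Theorem~\ref{thm_class}~(ii) thus has the right order. Moreover, if $R>1$, then stable disagreement first appears at $u=\Theta(\sqrt n\log n)$, and all of it is spurious until the attention has grown by a further diverging factor.

\section{Conclusion}\label{sec_concl}

For weak communities and a small self weight, a reproduction number determines whether a cooperative network can polarize stably along its communities at moderate attention. The critical case $R=1$ and self weights of constant order are not covered. For $R>1$, we have only a lower bound on the attention needed by aligned equilibria, and the exponent $1/7$ is not optimized. Spurious equilibria have been constructed only at density one half.

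\appendix
\section*{Appendix}

\section{Rescaling and Random Graph Estimates}

Throughout, $n$ is large, and constants and error terms do not depend on $u$ or on the equilibrium. Put $\m=\x/u$, $\beta=u/\kappa$, and $B=(A+\alpha\Delta I)/\sqrt v$. Then~\eqref{eq_model} becomes
\[
\dot\m=-\m+\tanh(\beta B\m),
\]
and the entrywise nonnegative matrix $B$ has the decomposition
\begin{equation}\label{eq_B}
B=\frac\kappa n\one\one^\tp+\frac\lambda n\sg\sg^\tp+W,\qquad
W=\frac{A-\EE A+(\alpha\Delta-\ell_{\rm s})I}{\sqrt v}.
\end{equation}
Let $z_i=\sigma_i(W\sg)_i$, so that $\sigma_i(B\sg)_i=\lambda+z_i$. Let $\Lambda=\log(1/\theta)$ and $T=2\sqrt{\log\Delta}$. Assumption~\ref{asmp} gives
\[
\sqrt\Delta\le\kappa=O(\sqrt\Delta),\qquad \theta\ge1/\kappa,\qquad 2\Lambda/\lambda^2\to1/\rho .
\]
Up to a deterministic $O(1)$ shift, $\sqrt v\,z_i$ is a centered difference of two independent binomials, with variance $v+O(1)$. Its law is the same for all $i$. Expanding the cumulant generating function gives
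\begin{equation}\label{eq_mgf}
\EE\,\ee^{tz_i}=(1+o(1))\,\ee^{t^2/2}\quad\text{uniformly for }|t|\le\log\Delta .
\end{equation}

\begin{lem}\label{lem_graph}
There is a constant $K\ge1$ such that the following hold w.h.p.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The graph is connected, all degrees are $(1+o(1))\Delta$, and $\|W\|\le K$.
\item Whenever $\Delta^{-3/4}\le a\le b\le1$ and $\f,\g\in[-1,1]^n$ satisfy $\av{|\g|}\le a$ and $\av{|\f|}\le b$,
\[
\frac1n|\g^\tp W\f|\le Kb\Big(\sqrt{aL}+\frac{L}{\sqrt\Delta}\Big),\qquad L=\log(\ee/b).
\]
\item Uniformly over $k\in\{1,2\}$ and intervals $J$ of length at least $\Delta^{-1/4}$, possibly unbounded,
\[
\nu_k\{z_i\in J\}=(1+o(1))\PP\{Z\in J\}+O(\Delta^{-3/4}).
\]
In addition, $\av{\max(-\z-T,0)}\le1/\Delta$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Connectivity and degree concentration are standard for $\Delta=\omega(\log n)$. By~\cite[Theorem~5.2]{lei2015}, $\|A-\EE A\|=O(\sqrt{n\ell_{\rm s}})$ w.h.p. when $n\ell_{\rm s}\ge\log n$.

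(b) Let $j=\lceil an\rceil$ and $l=\lceil bn\rceil$. By convexity, it suffices to consider vectors in $\{0,\pm1\}^n$ with at most $j$ and $l$ nonzero entries, respectively. There are at most $(2\ee n/l)^{2l}$ such pairs. For each pair, $\g^\tp(A-\EE A)\f$ is a sum of independent centered terms bounded by $2$, with variance $O(\Delta jl/n)$. Put $t=l\log(\ee n/l)$. Bernstein's inequality and a union bound show that all these sums are $O(\sqrt{\Delta jlt/n}+t)$, except with probability $\ee^{-t}\le\exp(-n^{1/4})$. Take a union bound over $j,l$, and divide by $n\sqrt v$. The diagonal part of $W$ adds $O(a/\sqrt\Delta)$.

(c) The variable $z_i$ lies on a lattice of spacing $v^{-1/2}$. Apply the de Moivre--Laplace local theorem to both binomials within $\log\Delta$ standard deviations of their means. The remaining values have probability $\exp(-\Omega(\log^2\Delta))$. Convolving gives $\PP\{z_i=t\}=(1+o(1))\varphi(t)/\sqrt v$, uniformly over lattice points $|t|\le T$. By~\eqref{eq_mgf}, $\PP\{|z_i|\ge T-1\}=O(1/\Delta)$. So the first claim holds in expectation.

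Each edge affects only two of the $z_i$. For sums of indicators with this property, the Chernoff bounds for independent indicators hold with the exponent halved~\cite{gavinsky2015}. Hence a count with mean $M$ deviates by more than $M/\log\Delta+n\Delta^{-3/4}$ with probability $\exp(-\Omega(n^{1/4}/\log\Delta))$. Take a union bound over the $O(\Delta\log\Delta)$ lattice intervals in $[-T,T]$ and the set $\{|t|>T\}$. The last claim follows from Markov's inequality, since $\EE\max(-z_i-T,0)\le\EE\,\ee^{-T(z_i+T)}=O(\Delta^{-2})$.
\end{proof}

In the next two sections, we work on the event of Lemma~\ref{lem_graph}.

\section{Proof of Theorem~\ref{thm_class}}\label{app_class}

Let $\m$ be a stable disagreement equilibrium, and define
\[
\mu=\kappa\av{\m},\qquad r=\av{\sg\m},\qquad \mathbf h=B\m=\mu\one+\lambda r\sg+W\m,\qquad \delta_i=1-m_i^2=\sech^2(\beta h_i).
\]
We may replace $\m$ by $-\m$, and we may exchange the names of the communities, which changes neither $W$ nor $\z$. So assume that $\mu\ge0$ and $r\ge0$. Since $\av{(W\m)^2}\le K^2$,
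\begin{equation}\label{eq_quarter}
\nu\{|(W\m)_i|>2K\}\le1/4 .
\end{equation}

\textbf{Step 1.} We first recall the spectral bound (cf.~\cite{fontan2018,couthures2025}). Write $\m=\beta PB\m$, where $P$ is diagonal with entries $\tanh(\beta h_i)/(\beta h_i)\in(0,1]$, read as $1$ if $h_i=0$. Then $1/\beta$ is an eigenvalue of $P^{1/2}BP^{1/2}$, with an eigenvector of mixed signs. By the Perron--Frobenius theorem, it is not the largest eigenvalue. By~\eqref{eq_B}, this matrix is within $\lambda+K$ in norm of a matrix of rank one. Hence $1/\beta\le\lambda+K$, and $u\ge1/(2\theta)\to\infty$.

\textbf{Step 2.} Next we use stability. With $D=\diag(\dl)$, the Jacobian $-I+\beta DB$ is similar to $-I+\beta D^{1/2}BD^{1/2}$, which must be negative semidefinite. Testing it on $D^{1/2}\one$ gives $\beta\dl^\tp B\dl\le n\av\dl$. If $\av\dl\ge\Delta^{-3/4}$, then~\eqref{eq_B} and Lemma~\ref{lem_graph}~(b), with $a=b=\av\dl$, give $\dl^\tp B\dl\ge(1-o(1))n\kappa\av\dl^2$. Therefore
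\begin{equation}\label{eq_stab}
\av\dl\le\max\Big\{\Delta^{-3/4},\frac{1+o(1)}u\Big\}\le3\theta .
\end{equation}

\textbf{Step 3.} We show that the two camps are balanced. The set $N=\{i:m_i<1/2\}$ is nonempty. Let $\one_N$ be its indicator vector. For $i\in N$,
\[
\tfrac12(B\one)_i-\tfrac32(B\one_N)_i\le h_i<1/\beta=o(\kappa),
\]
so $(B\one_N)_i\ge(1/3-o(1))\kappa$. On the other hand, $\one_N^\tp B\one_N\le(\kappa+\lambda)|N|^2/n+K|N|$. Thus $|N|\ge(1/3-o(1))n$. By~\eqref{eq_stab}, only $o(n)$ agents have $|m_i|<1/2$, so more than $n/4$ agents have $h_i<0$. Together with~\eqref{eq_quarter}, this gives
\begin{equation}\label{eq_mu}
0\le\mu\le\lambda r+2K,\qquad 0\le\av\m\le2\theta .
\end{equation}

Let $\s=\sgn(\m)$. Then $\av{|\m-\s|}\le\av\dl=o(1)$ and $\av\s=o(1)$, and the accuracy is $(1+r)/2+o(1)$. An optimal $2$-means clustering of $\m$ has cost $o(n)$. So all but $o(n)$ agents are assigned a center within $1/2$ of $s_i$. Since each sign occurs $(1/2+o(1))n$ times, the claim about $2$-means follows.

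\textbf{Step 4.} Since $\av\m_1=r+\av\m$, a fraction $(1-r)/2+o(1)$ of $\V_1$ has $h_i<0$. Each of these agents has $|(W\m)_i|\ge\mu+\lambda r$. Hence
\[
(1-r-o(1))(\mu+\lambda r)^2\le4K^2 .
\]
If $r\ge\lambda^{-1/2}$, then $r=1-o(1)$, which is case~(i). Otherwise $r=o(1)$ and $\mu+\lambda r\le3K$. Then~\eqref{eq_quarter} and $\sech^2t\ge\ee^{-2|t|}$ give $\av\dl\ge\frac34\ee^{-10K\beta}$. By~\eqref{eq_stab}, this forces $\beta\ge1$. Using~\eqref{eq_stab} again gives $\av\dl\le2/\kappa$, and so $\beta\ge(1-o(1))\log\Delta/(20K)$. This is case~(ii). \qed

\section{Proof of Theorem~\ref{thm_main}}\label{app_main}

Write $\m=\sg(1-2\f)$ with $\f\in[0,1]^n$. Two functions will be used:
\[
G(\beta)=2\beta\lambda-2\beta^2,\qquad
\Psi(\xi)=\int_0^\infty\cosh(\xi t)\sech^2t\,dt=\frac{\pi\xi/2}{\sin(\pi\xi/2)},\quad 0\le\xi<2 .
\]
The function $\Psi$ is strictly increasing, $\Psi(0)=1$, and $R\Psi(2\tau/\pi)=1$ if $0<R<1$. For $\rho\ge1$, put $\zeta=\sqrt{1-1/\rho}$ and $\beta_0=\Lambda/(\lambda(1+\zeta))$. Then $u_*=\kappa\beta_0\pi/\tau$, and $\beta_0\sim\lambda/2$ if $\rho=1$. For fixed $t>0$,
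\begin{equation}\label{eq_G}
\frac{G(t\beta_0)}{\Lambda}\to\frac{2t-(1-\zeta)t^2}{1+\zeta}.
\end{equation}
This limit is less than one for $t<1$. If $\rho>1$, it is greater than one for $t$ slightly above one.

\subsection{Proof of (i.a) and (ii)}

Since $u_*=o(\sqrt\Delta\log\Delta)$, Theorem~\ref{thm_class} excludes spurious equilibria in (i.a). So let $\m$ be stable and aligned, with the conventions of Appendix~\ref{app_class}. Then $r=1-o(1)$. Define the margins
\[
y_i=\sigma_ih_i=\lambda r+\sigma_i\mu+z_i+e_i,\qquad e_i=-2\sigma_i\big(W(\sg\f)\big)_i .
\]
We have $\av{\mathbf e^2}\le4K^2\av\f$, $f_i=1/(1+\ee^{2\beta y_i})$, and $\delta_i=\sech^2(\beta y_i)=4f_i(1-f_i)$.

\textbf{Step 1.} We prove that
\begin{equation}\label{eq_f}
\av\f\le\ee^{-(1-o(1))\Lambda_0},\qquad \Lambda_0=\min\{\Lambda,\lambda^2/2\}.
\end{equation}
By~\eqref{eq_mu}, $\av\f=\av\f_1+\av\m/2\le\av\f_1+\theta$. If $y_i>0$, then $f_i\le\delta_i$. If $i\in\V_1$ and $y_i\le0$, then $z_i\le4K-\lambda r$ or $|e_i|\ge4K$. Markov's inequality gives $\nu_1\{|e_i|\ge4K\}\le\av\f/2$. Using~\eqref{eq_stab}, we obtain
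\[
\av\f\le7\theta+\nu_1\{z_i\le4K-\lambda r\}+\av\f/2 .
\]
Now~\eqref{eq_f} follows from Lemma~\ref{lem_graph}~(c).

\textbf{Step 2.} This step excludes small $\beta$. Suppose that $2\beta\le(1-\eta)\sqrt{2\Lambda_0}$ for a fixed $\eta>0$. By~\eqref{eq_mu}, $|\lambda r-\mu|\le\lambda$. So there is $t\in[-2\beta,2\beta]$ with $|\lambda r-\mu+t|\le\lambda-2\beta$. The quantity $\ee^{-2\beta^2}$ is much larger than both $\Delta^{-3/4}$ and the bound in~\eqref{eq_f}. By Lemma~\ref{lem_graph}~(c) and $\nu\{|e_i|>1\}\le4K^2\av\f$, at least $cn\ee^{-2\beta^2}$ agents of $\V_2$ have $|z_i-t|\le1$ and $|e_i|\le1$, where $c>0$ is a constant. They satisfy $|y_i|\le\lambda-2\beta+2$. Hence
\[
3\theta\ge\av\dl\ge c\,\ee^{-G(\beta)-4\beta}.
\]
Since $\beta\le\sqrt\Lambda$, it follows that $G(\beta)\ge(1-o(1))\Lambda$.

The function $G$ is increasing on $[0,\lambda/2]$. If $\rho\ge1$, then $2\beta_0\le(1+o(1))\sqrt{2\Lambda_0}$, so~\eqref{eq_G} excludes $\beta\le(1-\eps)\beta_0$. This proves (i.a) when $R=0$.

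In all remaining cases, $\rho\le1$ and $\Lambda_0\sim\lambda^2/2$. Since $G(\lambda/4)=3\lambda^2/8\le(3/4+o(1))\Lambda$, we must have $\beta>\lambda/4$.

\textbf{Step 3.} We show that the margins have no gap around zero.

\begin{lem}\label{lem_gap}
Let $\rho\le1$ and $w_0=\ee^{-0.15\lambda^2}$. Uniformly over stable aligned equilibria and $w\in[w_0,1]$,
\[
\nu\{|y_i|\le w\}\ge(1-o(1))\int_{-w}^w\varphi(\lambda-y)\,dy .
\]
\end{lem}

\begin{proof}
Put $w_1=\ee^{-0.16\lambda^2}$, $a=\ee^{-0.66\lambda^2}$, and $b=\ee^{-0.495\lambda^2}$. Since $\rho\le1$, we have $a\ge\Delta^{-3/4}$, $w_0\ge\Delta^{-1/4}$, and $\Delta^{-1/2}\le\ee^{-0.49\lambda^2}$. By~\eqref{eq_f}, $\av\f\le b$.

Suppose that $\nu\{|e_i|>w_1\}\ge a$. Choose $\g\in[-1,1]^n$ supported on these agents, with the signs of $\mathbf e$ and $\av{|\g|}=a$. Lemma~\ref{lem_graph}~(b), applied to $\sg\g$ and $\sg\f$, gives
\[
\ee^{-0.82\lambda^2}=aw_1\le\av{\g\mathbf e}\le2K\big(\lambda\ee^{-0.825\lambda^2}+\lambda^2\ee^{-0.985\lambda^2}\big),
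\]
which is false for large $\lambda$. Thus $\nu\{|e_i|>w_1\}<a$, and Lemma~\ref{lem_graph}~(c) yields
\[
\nu\{|y_i|\le w\}\ge(1-o(1))\int_{|y|\le w-w_1}\frac{\varphi(\lambda r-y+\mu)+\varphi(\lambda r-y-\mu)}2\,dy-O(a).
\]
With $t=\lambda r-y$, the integrand is $\varphi(t)\cosh(t\mu)\ee^{-\mu^2/2}$. Here $t\to\infty$, and $\mu\le3t/2$ by~\eqref{eq_mu}. The function $\log\cosh(t\mu)-\mu^2/2$ is concave in $\mu^2$ and nonnegative at $\mu=0$ and $\mu=3t/2$. So the integrand is at least $\varphi(t)\ge\varphi(\lambda-y)$.

On $[-1,1]$, the function $\varphi(\lambda-y)$ changes by a factor $1+o(1)$ over any distance $w_0$. Replacing $w-w_1$ by $w$ therefore changes its integral by a factor $1+O(w_1/w_0)$. Finally, the integral over $[-w,w]$ is at least $w_0\varphi(\lambda)$, which is much larger than $a$.
\end{proof}

\textbf{Step 4.} In the remaining cases, $\lambda/4<\beta\le\ee^{\lambda^2/7}\log\Delta$. Then $u\le\Delta^{3/4}$, so~\eqref{eq_stab} gives
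\begin{equation}\label{eq_contra}
u\av\dl\le1+o(1).
\end{equation}

If $\rho=0$, then $\beta w_0=o(\log\Delta)$. Lemma~\ref{lem_gap} gives $u\av\dl\ge\frac12\kappa w_0\varphi(\lambda)\ee^{-2\beta w_0}=\Delta^{1/2-o(1)}$, contradicting~\eqref{eq_contra}.

If $0<\rho\le1$, then $\beta w_0\to0$. Put $\xi=\lambda/\beta<4$ and fix $M>1$. For $t\in[1/M,M]$, Lemma~\ref{lem_gap} applies with $w=t/\beta=o(1)$, and gives
\[
\nu\{\beta|y_i|\le t\}\ge(1-o(1))\frac{2\varphi(\lambda)\sinh(\xi t)}{\lambda}.
\]
Let $k(t)=-(\sech^2t)'$, which is nonnegative for $t\ge0$. Then
\[
u\av\dl=\kappa\beta\int_0^\infty\nu\{\beta|y_i|\le t\}k(t)\,dt\ge(1-o(1))R_n\int_{1/M}^M\frac{\sinh(\xi t)}{\xi}k(t)\,dt .
\]
The last integral is increasing in $\xi$. For fixed $\xi\in[0,2)$, it tends to $\Psi(\xi)$ as $M\to\infty$, by integration by parts.

If $R>1$, bound the integral below by its limit at $\xi=0$ and take $M$ large. This contradicts~\eqref{eq_contra} and proves~(ii). If $0<R<1$ and $u\le(1-\eps)u_*$, then $\xi\ge\xi_1$ for a constant $\xi_1\in(2\tau/\pi,2)$. Since $R\Psi(\xi_1)>1$, we again contradict~\eqref{eq_contra}, which completes~(i.a). \qed

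\subsection{Proof of (i.b)}

\textbf{Step 1.} We use the Hopfield energy~\cite{hopfield1984},
\[
U=\frac1{\beta n}\sum_i\int_0^{m_i}\artanh t\,dt-\frac1{2n}\m^\tp B\m+\text{const},
\]
normalized to vanish at $\m=\sg$. In $(-1,1)^n$, its critical points are the equilibria. It strictly decreases along all other trajectories, because $\dot m_i$ and $\partial U/\partial m_i$ have opposite signs. Let $H$ be the binary entropy in natural units. In terms of $\f$ and $\mu=-2\kappa\av{\sg\f}$,
\begin{equation}\label{eq_U}
U=\av{2\f(\lambda+\z)-H(\f)/\beta}-\frac{\mu^2}{2\kappa}-2\lambda\av\f^2-\frac2n(\sg\f)^\tp W(\sg\f).
\end{equation}
For real $y$,
\begin{equation}\label{eq_q}
\min_{0\le f\le1}\{2fy-H(f)/\beta\}=-q(y),\qquad q(y)=\frac1\beta\log(1+\ee^{-2\beta y}).
\end{equation}
The minimum is attained at $p(y)=-q'(y)/2$, and~\eqref{eq_q} shows that $q$ decreases with $\beta$.

\begin{lem}\label{lem_trap}
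Let $\Omega\subset[0,1]^n$ be defined by finitely many nonstrict linear inequalities in $\f$. Suppose that $U$ is smaller at some point of $\Omega$ than at every point of $\Omega$ where one of these inequalities is an equality. Then $\Omega$ contains an asymptotically stable equilibrium.
\end{lem}

\begin{proof}
Among the minimizers of $U$ on $\Omega$, choose $\m^*$ with the largest value of $\av\m$. The defining inequalities are strict there. Also $0<f_i<1$ for all $i$, since $H$ has infinite slope at the endpoints. So $\m^*$ is an interior local minimum. By Lyapunov's theorem, it suffices to show that it is an isolated critical point.

The Hessian in $\m$ is a positive multiple of $D^{-1}-\beta B$ and is positive semidefinite. If it is nonsingular, we are done. Otherwise, by the Perron--Frobenius theorem, its kernel is spanned by a positive vector $\mathbf w$. By the analytic implicit function theorem, the points near $\m^*$ where $\nabla U$ is parallel to $\mathbf w$ form an analytic curve $\m(t)=\m^*+t\mathbf w+O(t^2)$. If the analytic function $\mathbf w^\tp\nabla U(\m(t))$ vanished identically, then $U$ would be constant on the curve. Small $t>0$ would give a minimizer with larger $\av\m$, contrary to the choice of $\m^*$. So the zero at $t=0$ is isolated.
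\end{proof}

Both sets $\Omega$ below satisfy $\av\f\le\theta$, so any equilibrium in them is aligned.

\textbf{Step 2.} Suppose that $\rho>1$, so $\tau=\pi$. We may assume that $\eps$ is small. Let $\beta_1=(1+\eps)\beta_0$. By~\eqref{eq_G}, there is a constant $\eta\in(0,1)$ with $G(\beta_1)-2\eta\beta_1\lambda\ge(1+\eta)\Lambda$. By~\eqref{eq_mgf} and Markov's inequality, $\av{\ee^{-2\beta_1((1-\eta)\lambda+\z)}}\le\theta$ w.h.p. On this event, for all $\beta\ge\beta_1$,
\[
\av{q((1-\eta)\lambda+\z)}\le\theta/\beta_1=o(\lambda\theta).
\]
Take $\Omega=\{\av\f\le\psi\}$ with $\psi=\eta\theta/2$. If $\av\f=\psi$, then~\eqref{eq_U} and~\eqref{eq_q} give
\[
U\ge2\eta\lambda\psi-o(\lambda\theta)-2(\kappa+\lambda)\psi^2-2K\psi=(1-o(1))\eta\lambda\psi>0 .
\]
Since $U=0$ at $\f=\mathbf 0$, Lemma~\ref{lem_trap} applies.

\textbf{Step 3.} Suppose that $\rho=1$. For all $u\ge(1+\eps)u_*$, we have $\xi=\lambda/\beta\le\xi_0$ for a constant $\xi_0<2\tau/\pi$. Thus $\chi=R\Psi(\xi)$ is at most the constant $\chi_0=R\Psi(\xi_0)<1$. We claim that, uniformly in these $u$, in $k\in\{1,2\}$, and in $|t|\le1$,
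\begin{equation}\label{eq_qav}
\kappa\lambda^2\av{q(\lambda+\z+t/\lambda)}_k=\chi\ee^{-t}+o(1).
\end{equation}

The average equals $\int2p(\lambda+y+t/\lambda)\,\nu_k\{z_i\le y\}\,dy$. Split this integral at $y=-T$, and apply the two statements of Lemma~\ref{lem_graph}~(c). The result is $(1+o(1))\EE q(\lambda+Z+t/\lambda)+O(T\Delta^{-3/4})$, and the additive error is $o(1/(\kappa\lambda^2))$. A change of variables gives
\[
\kappa\lambda^2\,\EE q(\lambda+Z+t/\lambda)=\frac{R_n\ee^{-t}}2\int_{-\infty}^{\infty}\xi\log(1+\ee^{-2y/\xi})\,\ee^{y}\,\ee^{-(y-t)^2/(2\lambda^2)}\,dy .
\]
Without its last factor, the integrand is at most its value at $\xi=\xi_0<2$, which is integrable. So that factor can be dropped with a uniform $o(1)$ error. Two integrations by parts evaluate the remaining integral as $2\Psi(\xi)$, proving~\eqref{eq_qav}.

The left side of~\eqref{eq_qav} is convex in $t$, so its derivative at zero is $-\chi+o(1)$. That is,
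\begin{equation}\label{eq_pav}
2\kappa\lambda\av{p(\lambda+\z)}_k=\chi+o(1),\qquad k=1,2 .
\end{equation}

\textbf{Step 4.} Still with $\rho=1$, fix $\eta\in(0,1)$ such that $c_1=\eta^2/2-\chi_0(\cosh\eta-1)>0$. Take
\[
\Omega=\{\av\f\le\theta,\ |\mu|\le\eta/\lambda\}.
\]
By Lemma~\ref{lem_graph}~(b), the last two terms of~\eqref{eq_U} have size at most $\Delta^{-3/4+o(1)}=o(1/(\kappa\lambda^2))$ on $\Omega$.

At the point $\f=p(\lambda+\z)$, equation~\eqref{eq_pav} gives $\av\f=o(\theta)$ and $\mu=o(1/\lambda)$. So this point lies in $\Omega$, and by~\eqref{eq_qav} it satisfies $\kappa\lambda^2U\le-\chi+o(1)$.

If $|\mu|=\eta/\lambda$, apply~\eqref{eq_q} with $y=\lambda+z_i+\sigma_i\mu$. The first term of~\eqref{eq_U} is then at least $\mu^2/\kappa-\av{q(\lambda+\z+\mu\sg)}$. Hence
\[
\kappa\lambda^2U\ge\eta^2/2-\chi\cosh\eta-o(1)\ge-\chi+c_1-o(1).
\]

If $\av\f=\theta$, apply~\eqref{eq_q} with $y=\lambda+z_i-1/\lambda$. This gives
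\[
\kappa\lambda^2U\ge2\lambda^2-\ee\chi-\eta^2/2-o(1)\to\infty .
\]
So Lemma~\ref{lem_trap} applies, which completes the proof. \qed

\section{Proof of Theorem~\ref{thm_spur}}

Here $\Delta=n/2$, the link probabilities are $(1\pm\theta)/2$, and $\theta=O(\sqrt{\log n/n})$. Draw $A_0$ from $G(n,1/2)$. By (F), w.h.p. there is $\s\in\{\pm1\}^n$, chosen as a function of $A_0$, with $\av\s=0$ and $s_i(A_0\s)_i\ge0.175\sqrt n$ for all $i$. Draw a uniformly random balanced $\sg$, independently of $A_0$. Then $|\sg^\tp\s|\le n^{2/3}$ w.h.p.

Obtain $A$ from $A_0$ by overwriting each pair $\{i,j\}$ with $(1+\sigma_i\sigma_j)/2$, independently with probability $\theta$. Up to relabeling, $A$ is the required SBM. Given $A_0$ and $\sg$, the sum $(A\s)_i$ has independent terms, variance at most $\theta n$, and mean
\[
(1-\theta)(A_0\s)_i+\tfrac12\theta\sigma_i\sg^\tp\s+O(1).
\]
By Bernstein's inequality, all these sums are within $o(\sqrt n)$ of their means w.h.p. Hence $s_i(A\s)_i\ge0.17\sqrt n+1$ for all $i$.

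On the box $\{\m:1-1/n\le s_im_i\le1\text{ for all }i\}$, it follows that $s_i\beta(B\m)_i\ge0.34u/\sqrt n$. For $u\ge2\sqrt n\log n$, the map $\m\mapsto\tanh(\beta B\m)$ sends the box into itself, since $1-\tanh t\le2\ee^{-2t}$. Its Jacobian has row sums at most $12u\,\ee^{-0.68u/\sqrt n}=o(1)$ there. So the map has a fixed point in the box, and this is an exponentially stable equilibrium. Its sign vector is $\s$, so its accuracy is $1/2+o(1)$. \qed

\end{document}
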